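# Globality Certificates for Transient Peaks: An Exact Threshold and the Conditional Optimality of Time Stepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreiss constants are computed in order to estimate the transient peak $\mathcal M(A)$ of a stable matrix, i.e., the maximum of $\|A^t\|$ or $\|\mathrm e^{tA}\|$ over $t\ge0$. We study the worst-case cost of bounding the peak itself, for rational matrices of arbitrary order. Fix rational numbers $1<a<b$ and consider distinguishing $\mathcal M(A)\le a$ from $\mathcal M(A)\ge b$. If $b\ge a^2$, this can be done in polynomial time. If $b<a^2$, it is NP-hard, and under the Strong Exponential Time Hypothesis direct time stepping has the optimal exponent: its $T$ steps cannot be replaced by $T^{1-\varepsilon}$ steps of any polynomial cost. Both lower bounds persist when the Kreiss constant is at most any prescribed constant greater than one. We also give an interpolation-based globality certificate for the peak that a randomized algorithm checks in $\sqrt T$ steps of polynomial cost. For $b<a^2$, the nondeterministic form of the hypothesis excludes deterministic checking in $T^{1-\varepsilon}$ such steps. All results hold in both discrete and continuous time.

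**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $[X,Y]=XY-YX$, and $\preceq$ is the semidefinite order. Projectors are orthogonal. We put $\mathbb T=\mathbb R/\mathbb Z$, write $|\theta|_{\mathbb T}$ for the distance from $\theta$ to $\mathbb Z$, and use the maximum metric on $\mathbb T^r$. An input matrix has real rational entries and total bit length $L$. Running times count bit operations unless stated otherwise.

## 1 Introduction

We first recall how the Kreiss constant relates to transient growth and what is known about computing each of them.

### 1.1 The Kreiss constant and the transient peak

For a matrix $A$ of order $n$, let $\Phi(t)=A^t$, $t=0,1,\dots$, in discrete time and $\Phi(t)=\mathrm e^{tA}$, $t\ge0$, in continuous time. We call $A$ *stable* if $\Phi(t)\to0$. Its *transient peak* is
$$\mathcal M(A)=\max_{t\ge0}\|\Phi(t)\|.$$
Its discrete- and continuous-time Kreiss constants are respectively
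$$\mathcal K(A)=\sup_{|z|>1}(|z|-1)\|(zI-A)^{-1}\|,\qquad \mathcal K(A)=\sup_{\operatorname{Re}z>0}(\operatorname{Re}z)\|(zI-A)^{-1}\|.$$
The Kreiss Matrix Theorem [TE05, Chapter 18] gives $\mathcal K(A)\le\mathcal M(A)\le \mathrm e n\mathcal K(A)$.

Kreiss constants were long estimated from plots. Mitchell replaced plotting by globally convergent algorithms, first with two-dimensional level-set tests [Mit20] and then with much faster interpolation-based globality certificates [Mit21]. Even the exact value of $\mathcal K(A)$, however, locates the peak only within a factor that grows with $n$.

### 1.2 Computing the peak

Let $\tau$ be the first time at which $\|\Phi(\tau)\|\le\frac12$. Define the *horizon* by $T=T(A)=\tau$ in discrete time and $T=\lceil\tau\|A\|\rceil$ in continuous time. The peak occurs before time $\tau$, so time stepping finds it to any fixed relative accuracy with $T\operatorname{poly}(L)$ work. For lightly damped systems, $T$ can be exponential in $L$.

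Hinrichsen, Plischke, and Wirth [HPW04] asked how conservative easily computed bounds on the peak are. Whidborne and Amar [WA11] gave a finite procedure for computing it to prescribed accuracy. The closest work to ours is that of Li and Zhou [LZ27, Theorems 3.1 and 3.2]. Using doubly averaged Gramians, they approximate $\mathcal M(A)$ from above within a factor $(1+\delta)\sqrt n$ in polynomial time. They also prove that comparing the peak with a given threshold is NP-hard, and that a factor $n^{1/2-\varepsilon}$ is unattainable unless $\mathrm P=\mathrm{NP}$.

### 1.3 Motivation and contribution of the paper

These theorems leave two questions. A specification on the peak does not usually grow with the dimension, so which *fixed* levels can be separated efficiently? And when they cannot, can plotting still be beaten, as it was for Kreiss constants? NP-hardness alone would allow an algorithm with $n^3T^{0.01}$ work.

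For fixed rational $1<a<b$, let $\mathrm{PEAK}(a,b)$ be the following problem: given a stable matrix with either $\mathcal M(A)\le a$ or $\mathcal M(A)\ge b$, decide which holds.

The Strong Exponential Time Hypothesis (SETH) [IP01] asserts that for every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided deterministically in time $\mathcal O(2^{(1-\varepsilon)N})$. Its nondeterministic form (NSETH) [CGI+16] asserts the same for nondeterministic recognition of unsatisfiable formulas.

**Theorem 1.1.** *Fix rational $1<a<b$ and either time setting.*

1. *If $b\ge a^2$, then $\mathrm{PEAK}(a,b)$ is solvable in time $\operatorname{poly}(L)$. If $b>a^2$, then $\mathcal O(\log 2T)$ sums, products, and norms of $n\times n$ matrices suffice, together with one matrix exponential in continuous time.*
2. *If $b<a^2$, then $\mathrm{PEAK}(a,b)$ is NP-hard. Under SETH, no deterministic algorithm solves it in time $\mathcal O(T^{1-\varepsilon}L^C)$ for any $\varepsilon>0$ and $C$. For every fixed $K_0>1$, both statements remain true for inputs with $\mathcal K(A)\le K_0$.*

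For example, a peak of at most $10$ can be told from a peak of at least $101$ with $\mathcal O(n^3\log 2T)$ arithmetic work, treating norms and exponentials as cubic-cost operations. Replacing $101$ by $99$ makes time stepping essentially optimal under SETH, even if $\mathcal K(A)\le1.001$ is known.

**Corollary 1.2.** *For stable $A$, a number $y$ with $\mathcal M(A)\le y\le(1+\delta)\mathcal M(A)^2$ is computable in time $\operatorname{poly}(L,1/\delta)$. For fixed $c\ge1$ and $1\le\gamma<2$, computing $y$ with $\mathcal M(A)\le y\le c\,\mathcal M(A)^\gamma$ is subject to both lower bounds in Theorem 1.1.*

A bound that is hard to find might still be easy to check. A *checker* for $\mathrm{PEAK}(a,b)$ receives $A$ and a proposed certificate. If $\mathcal M(A)\le a$, some certificate must always be accepted. If $\mathcal M(A)\ge b$, every certificate must be rejected, with probability at least $\frac12$ if the checker is randomized.

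**Theorem 1.3.** *Fix rational $1<a<b$ and either time setting.*

1. *There is a randomized checker running in time $\sqrt T\operatorname{poly}(L)$.*
2. *If $b<a^2$, no deterministic checker runs in time $\operatorname{poly}(L)$ unless $\mathrm{NP}=\mathrm{coNP}$. Under NSETH, none runs in time $\mathcal O(T^{1-\varepsilon}L^C)$ for any $\varepsilon>0$ and $C$.*

The main work is the lower bound. It requires storing $N$ Boolean variables in a time $t\le2^{N+o(N)}$ and testing all clauses with a matrix of order $2^{o(N)}$, while keeping the entire gap between $a$ and $a^2$. The inequality behind the case $b>a^2$ is classical, but the boundary $b=a^2$ needs a strict form of it. We identify borrowed techniques where they are used.

We give the algorithm in §2. In §3 we construct the hard matrices and prove NP-hardness, and in §4 we obtain the optimal exponent. The randomized certificate is in §5, and §6 has concluding remarks.

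## 2 A fast certificate when $b\ge a^2$

### 2.1 Reduction to a finite discrete horizon

Let $\delta$ be the reciprocal of a positive integer. In discrete time, put $h=1$ and $E=A$. In continuous time, choose a rational $h$ with $\delta/2\le h\|A\|\le\delta$ and put $E=\mathrm e^{hA}$. We always regard $E$ as a discrete-time matrix.

**Lemma 2.1.** *For stable $A$, both $\log\mathcal M(A)$ and $\log T$ are at most $\operatorname{poly}(L)$, and*
$$\mathcal M(E)\le\mathcal M(A)\le\mathrm e^\delta\mathcal M(E).\tag{2.1}$$
*In time $\operatorname{poly}(L,1/\delta)$ one can find a power of four $T_0=\mathcal O(\delta^{-1}T\log 2\mathcal M(A))$ with $\|E^{T_0}\|\le1$.*

*Proof.* Let $X$ be the sum or integral of $\Phi(t)^*\Phi(t)$ over $t\ge0$. It solves the nonsingular rational linear system $X-A^*XA=I$ or $A^*X+XA=-I$, so $\|X\|\le2^{\operatorname{poly}(L)}$. We have $\tau\le4\operatorname{tr}X$. In discrete time, $\mathcal M(A)^2\le\|X\|$. In continuous time, integrating the derivative of $\|\Phi(t)x\|^2$ gives $\mathcal M(A)^2\le1+2\|A\|\|X\|$.

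Inequality (2.1) follows from $\|\mathrm e^{sA}\|\le\mathrm e^\delta$ for $0\le s\le h$. Finally,
$$\|E^t\|\le\mathcal M(A)2^{-\lfloor th/\tau\rfloor}.$$
Evaluate $\|E^t\|$ with error at most $\frac14$ for $t=1,4,16,\dots$, and stop when the computed value is at most $\frac34$. ∎

Here and below, polynomial precision suffices. Each power or Gramian that we use is obtained by polynomially many matrix sums and products, whose exact values have at most exponential size. Hence only polynomially many bits are lost in fixed-point arithmetic. The matrix $\mathrm e^{hA}$ is approximated by its Taylor series, and norms by bisection with semidefiniteness tests.

### 2.2 Averaged Gramians

For a stable matrix $E$ of order $n$, define
$$W_t(E)=\sum_{s=0}^{t-1}(E^s)^*E^s,\qquad \mathcal G(E)=\sup_{t\ge1}\frac{\max\{\|W_t(E)\|,\|W_t(E^*)\|\}}t .$$
The following is the quantitative form of van Casteren's criterion for power-boundedness. See [CCEL20, §1.3] for its history, including Zwart's simplification of the proof.

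**Lemma 2.2.** $\mathcal M(E)\le\mathcal G(E)\le\mathcal M(E)^2$.

*Proof.* The second inequality is clear. Let $M=\mathcal M(E)=\|E^t\|$, and choose unit vectors with $E^tx=My$ and $(E^*)^ty=Mx$. Put $f(s)=\|E^sx\|^2$ and $f_*(s)=\|(E^*)^sy\|^2$. For $0\le s\le t$,
$$M=\langle E^sx,(E^*)^{t-s}y\rangle\le\tfrac12\big(f(s)+f_*(t-s)\big).$$
Thus $f$ or $f_*$ has mean at least $M$ on $\{0,\dots,t\}$. ∎

To reach $b=a^2$, we show that $f$ cannot remain nearly constant and then jump to $M^2$. We need an inequality of Turán type, proved by an annihilating polynomial in the manner of Halász; compare [Kós08].

**Lemma 2.3.** *Suppose $g(0),g(1),\dots$ satisfies a linear recurrence whose characteristic polynomial is $\prod_{j=1}^d(z-\lambda_j)$, with all $|\lambda_j|\le1$. Then*
$$|g(t)|^2\le\frac{220\,d^4}{t+1}\sum_{s=0}^t|g(s)|^2 .$$

*Proof.* Let $m=\lfloor t/d\rfloor$. If $m<d^2$, then $t+1\le d^3$ and the claim is trivial. Otherwise put
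$$\rho=1-\frac dm,\qquad c=\frac{1-\rho}{1-\rho^m}\le\frac{2d}m,\qquad \psi(z)=1-c\sum_{i=1}^m\rho^{i-1}z^i .$$
Then $\psi(1)=0$ and $\|\psi-1\|_{H^2}^2\le c$.

The coefficients of $\psi$ differ from those of $(1-z)/(1-\rho z)$ by $2\rho^m\le2\mathrm e^{-d}\le1/d$ in $\ell^1$ norm. The latter function is bounded on the unit disk by $2/(1+\rho)\le1+1/d$. Hence $|\psi|\le1+2/d$ there. Write
$$\prod_{j=1}^d\psi(\lambda_jz)=1+\sum_{i=1}^{dm}\gamma_iz^i .$$
Telescoping the product gives $\sum_i|\gamma_i|^2\le d^2\mathrm e^4c$.

The polynomial $z^m\psi(\lambda_j/z)$ vanishes at $\lambda_j$, also when $\lambda_j=0$. The product of these polynomials is therefore a multiple of the characteristic polynomial, and so $g(t)=-\sum_i\gamma_ig(t-i)$. Apply the Cauchy–Schwarz inequality, using $t+1\le2dm$ and $4\mathrm e^4<220$. ∎

**Theorem 2.4.** *Let $M=\mathcal M(E)$ and $\kappa=1/(440(n^2+1)^4)$. Then*
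$$M^2\big(1+\kappa(M-1)^2\big)\le\mathcal G(E\otimes E)\le M^4 .$$

*Proof.* The upper bound follows from $\mathcal M(E\otimes E)=M^2$. For the lower bound, use the notation of Lemma 2.2. After exchanging $E$ and $E^*$ if necessary, $f$ has mean $\mu\ge M$ on $\{0,\dots,t\}$, and $f(t)=M^2$.

The sequence $f$ is a linear functional of $(\overline E\otimes E)^s$. Thus Lemma 2.3 applies to $f-\mu$ with $d=n^2+1$, and the variance of $f$ is at least $2\kappa(M^2-\mu)^2$. Testing $W_{t+1}(E\otimes E)$ on $x\otimes x$ gives
$$\begin{aligned}\mathcal G(E\otimes E)&\ge\mu^2+2\kappa(M^2-\mu)^2\\&\ge M^2+2\kappa\big[(\mu-M)^2+(M^2-\mu)^2\big]\ge M^2+\kappa(M^2-M)^2 .\end{aligned}$$
∎

### 2.3 Evaluating the certificate

The Gramians satisfy
$$W_{s+t}(E)=W_s(E)+(E^s)^*W_t(E)E^s.\tag{2.2}$$

> **Algorithm 2.1** (Gramian certificate)
>
> **Input:** $E$, $\delta$, and $T_0$ with $\|E^{T_0}\|\le1$.
>
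> 1. Let $\mathcal T=\{i2^j:1\le i\le2/\delta,\ 1\le 2^j\le T_0\}$, with $i,j$ integers.
> 2. Form $E^t$, $W_t(E)$, and $W_t(E^*)$ for all $t\in\mathcal T$, using (2.2).
> 3. Return $\widehat{\mathcal G}=\max_{t\in\mathcal T}t^{-1}\max\{\|W_t(E)\|,\|W_t(E^*)\|\}$.

The algorithm uses $\mathcal O(\delta^{-1}\log2T_0)$ matrix operations. By (2.2), $\|W_{T_0+t}\|\le\|W_{T_0}\|+\|W_t\|$, so the supremum defining $\mathcal G(E)$ is attained at some $t\le T_0$. For every such $t$, the set $\mathcal T$ meets $[t,(1+\delta)t]$. Since $W_t$ increases with $t$,
$$\mathcal G(E)/(1+\delta)\le\widehat{\mathcal G}\le\mathcal G(E).\tag{2.3}$$

*Proof of Theorem 1.1(1).* By (2.1), (2.3), and Lemma 2.2,
$$\mathrm e^{-2\delta}\mathcal M(A)\le\widehat{\mathcal G}\le\mathcal M(A)^2.\tag{2.4}$$
If $b>a^2$, a small constant $\delta$ separates the two cases. For the operation count, note that $\mathcal M(A)\le\mathrm e^T$ in continuous time. In discrete time we may stop at once if $\|A\|>a$, and otherwise $\mathcal M(A)\le a^T$. Hence $T_0=\mathcal O(T^2)$.

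If $b=a^2$, choose $\delta\le\log a$ with $1/\delta=\mathcal O(n^8)$ such that
$$\mathrm e^{-3\delta}\big(1+\kappa(a-1)^2\big)\ge1+\delta,$$
and run Algorithm 2.1 on $E\otimes E$. If $\mathcal M(A)\le a$, the output is at most $a^4$. If $\mathcal M(A)\ge a^2$, then $\mathcal M(E)\ge\mathrm e^{-\delta}a^2\ge a$, and Theorem 2.4 makes the output at least $(1+\delta)a^4$. ∎

## 3 Hard peaks with small Kreiss constants

A *phase system* of order $n$ with $r$ angles consists of vectors $\nu_1,\dots,\nu_n\in\mathbb Z^r$ and projectors $P,Q$ on $\mathbb C^n$. Its *bandwidth* is $D=\max\{1,\max_j\|\nu_j\|_1\}$, and its *overlap* at $\theta\in\mathbb T^r$ is
$$\omega(\theta)=\|QU(\theta)P\|,\qquad U(\theta)=\operatorname{diag}\big(\mathrm e^{2\pi\mathbf i\,\nu_j\cdot\theta}\big).$$
We assume that the $\nu_j$ are listed and that the entries of $P,Q$ can be computed to $s$ bits in time $\operatorname{poly}(n,s)$. We will turn a small overlap into a peak of at most about $R$, and an overlap near one into a peak near $R^2$.

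### 3.1 Two matrix lemmas

The rank-one version of the following similarity appears in [LZ27, Appendix A], where it is used as $R\to\infty$. We need a bound that is accurate for every $R>1$.

**Lemma 3.1.** *Let $P,Q$ be projectors with $PQ=0$, let $0\preceq\widehat P\preceq P$ and $0\preceq\widehat Q\preceq Q$, and let $R>1$. Put*
$$S=\big(I+(R-1)\widehat P\big)^{-1}\big(I+(R-1)\widehat Q\big).$$
*Then $S$ is Hermitian, $\|S\|,\|S^{-1}\|\le R$, and for every unitary $U$,*
$$\|SUS^{-1}\|\le R+R(R-1)\|QUP\|.$$

*Proof.* The two factors of $S$ commute, which gives the first claims. Put $c=R-1$, $\omega=\|QUP\|$, $Q_1=U^*QU$, and $\widehat Q_1=U^*\widehat QU$. Discarding the contractions $(I+c\widehat P)^{-1}$ and $(I+c\widehat Q)^{-1}$ gives
$$\|SUS^{-1}\|\le\|(I+c\widehat Q_1)(I+c\widehat P)\|\le1+c\|P+Q_1\|+c^2\omega.$$
Moreover,
$$\|P+Q_1\|=\left\|\begin{bmatrix}P&PQ_1\\Q_1P&Q_1\end{bmatrix}\right\|\le1+\omega,$$
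and substitution completes the proof. ∎

The next lemma will control the Kreiss constant. It exploits the difference between interval spectral projections and arbitrary ones, a theme going back to McCarthy and Schwartz [MS65].

**Lemma 3.2.** *For every $\delta>0$ there is a matrix $F\succeq0$ of some order $m$, with $\|F\|=1$, such that*
$$\|Fe_j\|\le\delta,\qquad\|[F,\Pi_j]\|\le\delta\qquad(0\le j<m),$$
*where $\Pi_j$ projects onto the coordinate vectors $e_0,\dots,e_{j-1}$.*

*Proof.* Let $(F_0)_{ij}=1/(1+|i-j|)=\int_0^1x^{|i-j|}\,dx$. This matrix is positive semidefinite, since each $(x^{|i-j|})$ is. Its row sums are at least $\log m$, so $\|F_0\|\ge\log m$. Its columns have norm at most $2$. Hilbert's inequality bounds the off-diagonal blocks $\Pi_jF_0(I-\Pi_j)$, and hence the commutators, by $\pi$. Take $F=F_0/\|F_0\|$ with $\log m\ge\pi/\delta$. ∎

### 3.2 From phase systems to stable matrices

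**Theorem 3.3.** *Fix $1<a<b<a^2$, $K_0>1$, and either time setting. There are constants $\delta\in(0,\frac12)$ and $B_0$ with the following property. Given a phase system and an integer $B\ge B_0$, one can compute in time $\operatorname{poly}(n,r,D,\log B)$ a stable real rational matrix $A$ of order $\mathcal O(n)$ such that*
$$\mathcal K(A)\le K_0,\qquad T(A)=\mathcal O\big(D(3B)^{r+2}\big),$$
*and:*

1. *if $\omega\le\delta$ on $\mathbb T^r$, then $\mathcal M(A)\le a$;*
2. *if $\omega\ge1-\delta$ on some closed ball of radius $1/B$, then $\mathcal M(A)\ge b$.*

*Proof.* Choose a rational $R$ with $\sqrt b<R<a$. Then choose a rational $\delta$ so small that $\chi=(1+\delta)/(1-\delta)$ satisfies
$$\chi(R+R^2\delta)\le a,\qquad\chi^{-1}(1-\delta)^4R^2\ge b,\qquad\chi(1+6\pi R^3\delta)\le K_0.\tag{3.1}$$
Take $F$ and $m$ from Lemma 3.2, and put $B_0=\lceil2\pi m/\delta\rceil$.

*The similarity.* Let $e_\pm=(1,\pm1)^{\mathsf T}/\sqrt2$. Introduce an angle $\theta_{r+1}$ and replace $P,Q,U$ by
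$$P\otimes e_+e_+^*,\qquad Q\otimes e_-e_-^*,\qquad U\otimes\operatorname{diag}(1,\mathrm e^{2\pi\mathbf i\theta_{r+1}}).$$
Now $PQ=0$, the bandwidth is at most $D+1$, and the overlap is $\omega'=|\sin\pi\theta_{r+1}|\,\omega$. With one more angle $\theta_0$, put
$$V=\operatorname{diag}(\mathrm e^{2\pi\mathbf ij\theta_0})_{0\le j<m},\qquad\widehat U=U\otimes V,\qquad\widehat P=P\otimes F,\qquad\widehat Q=Q\otimes F.$$
Define $S$ by Lemma 3.1, for the projectors $P\otimes I$ and $Q\otimes I$. Then
$$R^2\omega'\,(1-2\pi m|\theta_0|_{\mathbb T})\le\|S\widehat US^{-1}\|\le R+R^2\omega'.\tag{3.2}$$
The upper bound follows from that lemma. For the lower bound, take a unit vector $f$ with $Ff=f$. If $x$ and $y$ lie in the ranges of $P$ and $Q$, respectively, then $S^{-1}(x\otimes f)=R\,x\otimes f$ and $S(y\otimes f)=R\,y\otimes f$. Also $|f^*Vf|\ge1-2\pi m|\theta_0|_{\mathbb T}$.

Compute $\widetilde S$ with entries in $\mathbb Q(\mathbf i)$ and $\|\widetilde S-S\|\le\delta/R$. Since $\widetilde S=(I+Z)S$ with $\|Z\|\le\delta$, conjugating by $\widetilde S$ instead of $S$ changes any norm by a factor in $[\chi^{-1},\chi]$.

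*The frequencies.* Put $G=3B$, $g_0=G$, and $g_l=(D+1)G^{l+1}$ for $1\le l\le r+1$. Let
$$\alpha_l=\tfrac1\pi\arctan(1/g_l)\quad\text{(discrete time)},\qquad\alpha_l=\tfrac1{\pi g_l}\quad\text{(continuous time)}.$$
In both cases $1/(4g_l)\le\alpha_l\le1/(3g_l)$.

Every $\theta\in\mathbb T^{r+2}$ is within $1/B$ of $t\alpha$ for some integer $t$ with $0\le t\le t_*:=8g_{r+1}$. To see this, choose integers $t_{r+1},t_r,\dots,t_0$ in that order, with $0\le t_l\le4g_l$, so that $(t_l+\dots+t_{r+1})\alpha_l$ is within $\alpha_l$ of $\theta_l$. Put $t=\sum_lt_l$. Since $t_0+\dots+t_{l-1}\le8g_l/G$, the final error in coordinate $l$ is at most $1/(3G)+8/(3G)=1/B$.

*The matrix.* Write $\widehat U(t\alpha)=\operatorname{diag}(\mathrm e^{2\pi\mathbf it\lambda_{ij}})$, where
$$\lambda_{ij}=\nu_i\cdot(\alpha_1,\dots,\alpha_{r+1})+j\alpha_0.$$
With $\sigma=\delta/t_*$, let $A=\widetilde S\Lambda\widetilde S^{-1}$, where in discrete and continuous time, respectively,
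$$\Lambda=(1-\sigma)\operatorname{diag}(\mathrm e^{2\pi\mathbf i\lambda_{ij}}),\qquad\Lambda=\operatorname{diag}(2\pi\mathbf i\lambda_{ij}-\sigma).$$
In the first case $\mathrm e^{2\pi\mathbf i\alpha_l}=(g_l+\mathbf i)/(g_l-\mathbf i)$, and in the second $2\pi\alpha_l=2/g_l$. Thus $A$ has entries in $\mathbb Q(\mathbf i)$ and is computable in the stated time. Its standard real representation is unitarily similar to $A\oplus\overline A$, so it has the same peak, horizon, and Kreiss constant.

*The peak and the horizon.* We have
$$\Phi(t)=\gamma(t)\,\widetilde S\,\widehat U(t\alpha)\,\widetilde S^{-1},\qquad1-\sigma t\le\gamma(t)\le\mathrm e^{-\sigma t},$$
with $\gamma(t)>0$. Hence $\|\Phi(t)\|\le\chi R^2\mathrm e^{-\sigma t}$. Moreover,
$$|\lambda_{ij}-j\alpha_0|\le\frac1{3G^2}<\frac{\alpha_0}2,\qquad m\alpha_0<1.\tag{3.3}$$
It follows that $\|A\|=\mathcal O(1)$ and $T(A)=\mathcal O(t_*)$, as claimed.

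Statement (1) follows from (3.1) and (3.2). For (2), choose $t\le t_*$ so that $t\alpha$ is within $1/B$ of the point having $\theta_0=0$, $\theta_{r+1}=\frac12$, and the center of the given ball as its other coordinates. Then each of $\omega$, $|\sin\pi\theta_{r+1}|$, $1-2\pi m|\theta_0|_{\mathbb T}$, and $\gamma(t)$ is at least $1-\delta$ at this time. So $\|\Phi(t)\|\ge\chi^{-1}(1-\delta)^4R^2\ge b$.

*The Kreiss constant.* Order the basis by increasing $\lambda_{ij}$. By (3.3), the projector onto an initial segment has the form
$$\Pi=I\otimes\Pi_j+\Pi'\otimes e_je_j^*$$
for some projector $\Pi'$. Lemma 3.2 gives $\|[\widehat P,\Pi]\|,\|[\widehat Q,\Pi]\|\le3\delta$. Using $[X^{-1},\Pi]=-X^{-1}[X,\Pi]X^{-1}$, we obtain $\|[S,\Pi]\|\le3R^2\delta$.

Fix $z$ in the domain defining $\mathcal K(A)$, and let $\Psi$ be $(|z|-1)(zI-\Lambda)^{-1}$ or $(\operatorname{Re}z)(zI-\Lambda)^{-1}$, as appropriate. The diagonal entries of $\Lambda$ lie in order on a line or, by (3.3), within one turn of a circle. Those of $\Psi$ are their Möbius images, and so lie in order on a circle contained in the closed unit disk. Their total variation is at most $2\pi$.

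Summation by parts now writes $\Psi$ as a multiple of $I$ plus a combination of the projectors $\Pi$ whose coefficients have absolute sum at most $2\pi$. Therefore
$$\|S\Psi S^{-1}\|\le\|\Psi\|+\|[S,\Psi]\|\,\|S^{-1}\|\le1+6\pi R^3\delta.$$
By (3.1), $\mathcal K(A)\le K_0$. ∎

### 3.3 NP-hardness

Håstad's theorem on linear equations modulo two [Hås01] can be stated as follows. Let
$$p(x)=\frac1J\sum_{j=1}^Js_j\,x_{i(j,1)}x_{i(j,2)}x_{i(j,3)},\qquad s_j=\pm1,$$
with three distinct variables in each term. For fixed $\delta\in(0,\frac12)$, it is NP-hard to distinguish $\max p\ge1-\delta/2$ from $\max p\le\delta$, the maxima being over $\{\pm1\}^r$.

Substitute $x_l=\cos2\pi\theta_l$ and expand into $8J$ exponentials. This gives $p=v^*U(\theta)u$, where all entries of $u$ are $(8J)^{-1/2}$ and those of $v$ are $s_j(8J)^{-1/2}$. With $P=uu^*$ and $Q=vv^*$, we have a phase system of bandwidth $3$ and overlap $|p|$.

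If $\max p\le\delta$, then $|p|\le\delta$ on $[-1,1]^r$, because $p$ is odd and multilinear. In the other case, $\omega\ge1-\delta$ on a ball of radius $\delta/(12\pi)$, because $\omega$ is $6\pi$-Lipschitz. Theorem 3.3 with a constant $B$ now proves the NP-hardness in Theorem 1.1(2).

A polynomial-time deterministic checker would give short proofs for the negative instances of this reduction, and hence $\mathrm{NP}=\mathrm{coNP}$. This is the first claim of Theorem 1.3(2).

## 4 The optimality of time stepping under SETH

The preceding reduction cannot give the exponent of $T$. Håstad's theorem increases the number of variables, and every variable then consumes several bits of the time $t$. We now pack many variables into each angle and test them without introducing any further ones.

### 4.1 Verifiers that read phases

For an integer $K\ge2$, a *reading* of $\varphi\in\mathbb T$ is a random element $y$ of $\{0,1/K,\dots,(K-1)/K\}$ with probabilities
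$$\Big|\frac1K\sum_{s=0}^{K-1}\mathrm e^{2\pi\mathbf is(\varphi-y)}\Big|^2 .\tag{4.1}$$
This is the distribution arising in quantum phase estimation [CEMM98]. Each probability is at most $(2K|\varphi-y|_{\mathbb T})^{-2}$. Thus, for $K\eta\ge1$,
$$\Pr\big[|y-\varphi|_{\mathbb T}>\eta\big]\le\frac12\sum_{i\ge0}(K\eta+i)^{-2}\le\frac1{K\eta}.\tag{4.2}$$

A *phase verifier* receives advice $w$ from a finite set $\mathcal W$ and draws a uniform seed $\xi$ from a finite set $\Xi$. The seed determines $d$ *queries* $v_1,\dots,v_d\in\mathbb Z^r$. The verifier receives independent readings $y=(y_1,\dots,y_d)$ of the phases $v_i\cdot\theta$, and accepts or rejects as a function of $(w,\xi,y)$.

**Lemma 4.1.** *Every phase verifier determines a phase system of order $|\mathcal W||\Xi|K^d$, with all $\|\nu_j\|_1\le dK\max_{\xi,i}\|v_i\|_1$, such that*
$$\omega(\theta)^2=\max_{w\in\mathcal W}\Pr[\text{the verifier accepts }w\text{ at }\theta].$$

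*Proof.* Use basis vectors $e_{w,\xi,s}$ with $s\in\{0,\dots,K-1\}^d$, and assign to each the frequency vector $\sum_is_iv_i(\xi)$. Put
$$u_w=(|\Xi|K^d)^{-1/2}\sum_{\xi,s}e_{w,\xi,s},\qquad f_{w,\xi,y}=K^{-d/2}\sum_s\mathrm e^{2\pi\mathbf i\,s\cdot y}e_{w,\xi,s}.$$
The $f_{w,\xi,y}$ form an orthonormal basis. Let $P$ project onto the span of the $u_w$, and let $Q$ project onto the span of those $f_{w,\xi,y}$ whose indices are accepted.

By (4.1), $|f_{w,\xi,y}^*U(\theta)u_w|^2$ is the probability of the outcome $(\xi,y)$. So $\|QU(\theta)u_w\|^2$ is the acceptance probability. The matrix $QU(\theta)P$ is block diagonal in $w$, and its blocks have norms $\|QU(\theta)u_w\|$. ∎

### 4.2 A verifier for satisfiability

Our verifier has two tests. The first forces *every* angle to lie near a grid point, so that noisy readings determine exact integer sums. The second adapts the interpolation protocol of Aaronson and Wigderson [AW09], which Abboud, Rubinstein, and Williams [ARW17] used to derive gap problems from SETH.

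**Theorem 4.2.** *Fix $k$, $c$, and $\delta\in(0,\frac12)$. Given a $k$-CNF formula with $N$ variables, $N$ sufficiently large, and at most $cN$ clauses, one can construct in time $2^{\mathcal O(N/\log N)}$ a phase system and an integer $B\ge\sqrt N$ with*
$$n=2^{\mathcal O(N/\log N)},\qquad D=N^{\mathcal O(1)},\qquad(3B)^{r+2}\le2^{N+o(N)}.$$
*If the formula is unsatisfiable, then $\omega\le\delta$ everywhere. If it is satisfiable, then $\omega\ge1-\delta$ on a closed ball of radius $1/B$.*

*Proof.* Set
$$\beta=\lceil\tfrac12\log_2N\rceil,\qquad r=\lceil N/\beta\rceil,\qquad h=\lceil\log_2N\rceil^3,\qquad Y=h2^\beta,$$
$$q=2hY+1,\qquad\eta=\frac1{16hq},\qquad B=\frac h\eta,\qquad\delta_1=\frac{\delta^2}2,$$
and choose a prime $p\in[N^2,2N^2]$. Split the variables into $r$ blocks of at most $\beta$ variables. A vector $x\in\mathbb Z^r$ encodes the assignment whose $l$th block is given by the binary digits of $x_l\bmod2^\beta$.

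Every queried phase will be a sum of at most $h$ angles, with repetitions allowed. With $d$ the number of queries, take $K=\lceil d/(\eta\delta_1)\rceil$. Call a run *accurate* if every reading is within $\eta$ of its phase. By (4.2), a run is accurate with probability at least $1-\delta_1$, for every seed.

Call $\theta$ *regular* if there is an $x\in\{-Y,\dots,Y\}^r$ with
$$|\theta_l-x_l/q|_{\mathbb T}\le6\eta\quad\text{for all }l.\tag{4.3}$$
In an accurate run at such a point, the reading for a query $v$ is within $(6h+1)\eta<1/(2q)$ of $v\cdot x/q$. Also $|v\cdot x|\le hY=(q-1)/2$. We *decode* a reading by rounding it to a nearest multiple of $1/q$ and taking the numerator in $[-hY,hY]$. For regular $\theta$ and an accurate run, this recovers the integer $v\cdot x$ exactly.

*The grid test.* Let $\Gamma=\{0,1/q,\dots,Y/q\}$. Partition the angles into $\lceil r/h\rceil$ ordered groups of size at most $h$. Draw a uniform subset $\mathcal I\subseteq\{1,\dots,h\}$. In each group, read the sum of the angles whose positions belong to $\mathcal I$. Reject if any reading is farther than $2\eta$ from $\Gamma$. Perform this test $\lceil\log_2(1/\delta_1)\rceil$ times with independent subsets.

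Suppose $\theta$ is not regular. Then some $\theta_l$ is farther than $6\eta$ from $\Gamma-\Gamma$. Pair the subsets that differ only in the position of $l$. In the group containing $l$, the two resulting phases differ by $\theta_l$, so they cannot both be within $3\eta$ of $\Gamma$. With probability at least $1-\delta_1$, some queried phase is therefore farther than $3\eta$ from $\Gamma$, and then an accurate run rejects. Hence the acceptance probability is at most $2\delta_1$.

*The interpolation test.* Repeat literals and clauses as necessary so that each clause has $k$ literals and the clauses form an array with $h$ columns and $\mathcal O(N/h)$ rows. Let $l(i,j,u)$ be the block containing the $u$th literal of clause $(i,j)$. For $X\in\{-Y,\dots,Y\}^k$, put $c_{ij}(X)=1$ if, for every $u$, the $u$th literal is false when its block is encoded by $X_u$. Otherwise put $c_{ij}(X)=0$.

For large $N$, the prime $p$ exceeds $2Y+1$, $h$, and the number of rows. Interpolation gives polynomials $C_i\in\mathbb F_p[z,X_1,\dots,X_k]$ with $C_i(j,X)=c_{ij}(X)$, of degree less than $h$ in $z$ and at most $2Y$ in each $X_u$. Let $\ell_1,\dots,\ell_h$ be the Lagrange polynomials for the nodes $1,\dots,h$. For $x\in\{-Y,\dots,Y\}^r$, define
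$$X_{iu}(z)=\sum_{j=1}^h\ell_j(z)\,x_{l(i,j,u)},\qquad H_x(z)=\sum_iC_i\big(z,X_{i1}(z),\dots,X_{ik}(z)\big).$$
Then $\deg H_x\le\Delta:=h(1+2kY)$, and $H_x(j)$ is the number of violated clauses in column $j$.

Let $\mathcal W$ be the set of polynomials over $\mathbb F_p$ of degree at most $\Delta$ that vanish at $1,\dots,h$. Since there are fewer than $p$ rows,
$$H_x\in\mathcal W\iff x\text{ encodes a satisfying assignment}.\tag{4.4}$$

Given $w\in\mathcal W$, the verifier draws a uniform $\zeta\in\mathbb F_p$. It writes the representatives of $\ell_j(\zeta)$ in $\{0,\dots,p-1\}$ in binary, as $\sum_s2^sb_{js}$. For all $i,u,s$, it reads and decodes
$$\sum_{j=1}^hb_{js}\,\theta_{l(i,j,u)}.$$
It combines the decoded integers with weights $2^s$, uses the results in place of $X_{iu}(\zeta)$ in the formula for $H_x(\zeta)$, and rejects unless it obtains $w(\zeta)$. For regular $\theta$ and an accurate run, the value obtained is exactly $H_x(\zeta)$, with $x$ as in (4.3). The verifier accepts if neither test rejects.

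*Soundness.* Let the formula be unsatisfiable. Points that are not regular were treated above. At a regular point, (4.4) gives $H_x\ne w$ for every $w\in\mathcal W$. The acceptance probability is then at most $\delta_1+\Delta/p\le2\delta_1$ for large $N$. Lemma 4.1 gives $\omega\le\delta$ everywhere.

*Completeness.* Let $x\in\{0,\dots,2^\beta-1\}^r$ encode a satisfying assignment, and let $\theta$ be within $1/B=\eta/h$ of $x/q$. Then $\theta$ is regular, and every phase in the grid test is within $\eta$ of $\Gamma$. Every accurate run accepts $w=H_x$. Thus $\omega(\theta)\ge\sqrt{1-\delta_1}\ge1-\delta$.

*Size.* We have
$$\log|\mathcal W|\le(\Delta+1)\log p=\mathcal O(\sqrt N\log^7N),\qquad\log|\Xi|=\mathcal O(\log^3N),$$
$$d=\mathcal O\big((N/h)\log p\big)=\mathcal O(N/\log^2N),\qquad K=N^{\mathcal O(1)}.$$
Lemma 4.1 gives the claimed order and bandwidth. The acceptance rule takes $\operatorname{poly}(N)$ time, so the phase system is computable as required. Finally, $B\le48h^42^\beta$, and hence
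$$(r+2)\log_2(3B)\le(N/\beta+3)\big(\beta+\mathcal O(\log\log N)\big)=N+o(N).$$
∎

### 4.3 Completing the lower bounds

We use the Sparsification Lemma [IPZ01]. For every $k$ and $\sigma>0$, there is a $c$ such that any $k$-CNF formula in $N$ variables can be written, in time $2^{\sigma N}\operatorname{poly}(N)$, as a disjunction of at most $2^{\sigma N}$ $k$-CNF formulas in the same variables, each with at most $cN$ clauses.

*Proof of the remaining claims of Theorems 1.1(2) and 1.3(2).* We may assume $\varepsilon<1$. Fix any $k$, sparsify with $\sigma=\varepsilon/2$, and apply Theorems 4.2 and 3.3 to each resulting formula. Each application takes time $2^{o(N)}$ and produces a stable matrix with
$$L=2^{o(N)},\qquad T\le2^{N+o(N)},\qquad\mathcal K(A)\le K_0.$$
Its peak is at least $b$ if that formula is satisfiable, and at most $a$ otherwise.

An algorithm with cost $\mathcal O(T^{1-\varepsilon}L^C)$ would therefore decide $k$-SAT in time $2^{(1-\varepsilon/2)N+o(N)}$ for every $k$, contradicting SETH. Given a deterministic checker with that cost, we could guess and check a certificate for each matrix. This would recognize unsatisfiability nondeterministically in the same time, contradicting NSETH. ∎

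*Proof of Corollary 1.2.* The algorithm follows from (2.4), after rescaling $\delta$ and rounding upward. For the lower bounds, choose rational $a>1$ and $b$ with $ca^\gamma<b<a^2$. Comparing $y$ with $b$ then solves $\mathrm{PEAK}(a,b)$. ∎

## 5 An interpolation-based globality certificate for the peak

Although the search over time cannot be substantially shortened under SETH, its outcome can be checked faster. We replace the maximum by a high moment and apply Williams's idea of certifying many evaluations with one interpolating polynomial [Wil16].

*Proof of Theorem 1.3(1).* Choose a constant $\delta$ and a rational $c$ with
$$\mathrm e^\delta(a+\delta)<c<\mathrm e^{-\delta}b-\delta.$$
Take $E$ and $T_0=H^2$ from Lemma 2.1. In time $H\operatorname{poly}(L)$, the checker computes a positive integer $\sigma$ and integer matrices $X_i\approx\sigma E^i$ and $Z_j\approx\sigma E^{Hj}$, all with $\operatorname{poly}(L)$ bits, such that
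$$\|\sigma^{-2}X_iZ_j-E^{i+Hj}\|\le\delta\qquad(0\le i,j<H).$$
Put $s=\lceil\delta^{-1}\log(2nT_0)\rceil$ and
$$\Sigma=\sum_{i,j}\operatorname{tr}\big[\big((X_iZ_j)^{\mathsf T}X_iZ_j\big)^s\big].$$
This integer is the sum of the $2s$th powers of $nT_0$ singular values, so
$$\mathcal M(E)-\delta\le\sigma^{-2}\Sigma^{1/(2s)}\le\mathrm e^\delta(\mathcal M(E)+\delta).$$
Thus $\Sigma<(c\sigma^2)^{2s}$ holds if $\mathcal M(A)\le a$ and fails if $\mathcal M(A)\ge b$.

Let $\Delta=2sH$. From the Frobenius norms of the $X_i$ and $Z_j$, the checker computes an integer $\Sigma_0\ge\max\{\Sigma,2\Delta\}$ with $\operatorname{poly}(L)$ bits. For a prime $p\in(\Sigma_0,2\Sigma_0]$, let $X(z)$ be the matrix polynomial over $\mathbb F_p$ of degree less than $H$ with $X(i)=X_i$. Define
$$g(z)=\sum_j\operatorname{tr}\big[\big((X(z)Z_j)^{\mathsf T}X(z)Z_j\big)^s\big].$$
Then $\deg g\le\Delta$, and $\Sigma$ is the least nonnegative residue of $\sum_{i<H}g(i)$.

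The certificate consists of $p$ and the claimed values $g(0),\dots,g(\Delta)$. The checker verifies that $p$ is a prime in the required range, which takes polynomial time [AKS04], and that the claimed values give $\Sigma<(c\sigma^2)^{2s}$. It then draws a uniform $\zeta\in\mathbb F_p$ and accepts if the interpolant of the claimed values agrees with $g$ at $\zeta$.

If $\mathcal M(A)\le a$, the true values are always accepted. If $\mathcal M(A)\ge b$, any list passing the inequality defines a polynomial different from $g$, and is accepted with probability at most $\Delta/p<\frac12$.

On consecutive integer nodes, the barycentric formula evaluates an interpolant with a linear number of field operations. Hence evaluating the claimed interpolant, $X(\zeta)$, and $g(\zeta)$ takes total time $H\operatorname{poly}(L)\le\sqrt T\operatorname{poly}(L)$. ∎

## 6 Concluding remarks

For fixed levels $1<a<b$, the complexity of bounding a transient peak changes exactly at $b=a^2$, unless $\mathrm P=\mathrm{NP}$. At and above this threshold, averaged Gramians give a polynomial-time certificate. Below it, SETH rules out any improvement in the exponent of time stepping, and a Kreiss constant close to one does not help.

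These are worst-case statements. The hard matrices are lightly damped and oscillatory, and their order grows, although only as $2^{o(N)}$ against a horizon of $2^{N+o(N)}$. Our lower bounds therefore say nothing about a fixed dimension or about matrices with real spectrum. The algorithm at $b=a^2$ has a high polynomial cost, and we have not tested any of the algorithms numerically. We do not know whether $\sqrt T$ is optimal for randomized checking.
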